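\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newcommand{\Lc}{\mathcal{L}_c}

\begin{document}

\title{On the Convergence of the Multi-View Information Bottleneck Solver}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this work, we revisit the convergence theorem of Huang, El Gamal and El Gamal for their multi-view information bottleneck solver. The theorem asserts that the iterates are bounded and converge at a locally linear rate. It cannot be proved at full strength, because the rate is false. For binary symmetric views at the critical trade-off, every admissible penalty allows runs that approach a global minimizer at rate $k^{-1/2}$. We give a short proof of a corrected theorem, based on one lemma that compares both the decrease of the Lagrangian and the length of a step with the constraint residual. Boundedness holds as claimed. With a corrected penalty threshold, the iterates converge for the information bottleneck objective. The linear rate requires one more inequality, which we prove to be necessary as well as sufficient.
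\end{abstract}

\section{Introduction}

Multi-view learning seeks a compact representation of several observations of one target. The information bottleneck (IB) \cite{tishby} supplies an objective for this task, but merging the views produces an exponentially large alphabet. Huang, El Gamal and El Gamal \cite{hee} proposed multi-view IB (MvIB) formulations that keep the views separate, and solved them with a non-convex consensus alternating direction method of multipliers (ADMM). Their main result, \cite[Theorem 1]{hee}, asserts boundedness and a locally linear rate whenever the penalty exceeds an explicit threshold.

A result of this kind faces two difficulties. First, the dual update increases the augmented Lagrangian, and the primal updates must make up for it. Second, descent yields a linear rate only if the objective is not too flat at the limit. In \cite{hee}, the first is treated with the sub-minimization paths of \cite{wyz}. The second is treated by asserting a {\L}ojasiewicz exponent of $1/2$ and invoking the rate theorem of \cite{ab}. A companion paper \cite{hee2} takes the same approach to the rate.

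In the optimization literature, Themelis and Patrinos \cite{tp} obtained tight descent estimates by converting ADMM to Douglas--Rachford splitting and studying an envelope function. Rates were derived under a {\L}ojasiewicz assumption in \cite{bn}, under an error bound in \cite{atenas}, and recently for a perturbed ADMM for the private IB in \cite{zas}. These works allow non-smooth terms, and their linear rates depend on an added regularity hypothesis. On the information-theoretic side, Blahut--Arimoto iterations are known to slow down near phase transitions \cite{abot}.

We show that the same slowdown refutes \cite[Theorem 1]{hee}. We therefore do not prove that theorem as printed. We prove a corrected version, and show that its added rate hypothesis holds for exactly those MvIB runs that converge linearly.

Unlike the analyses above, our proof of the corrected theorem needs no envelope, auxiliary Lyapunov function, sub-minimization path or abstract rate theorem. Its only outside input for the linear rate is a textbook inequality for smooth convex functions. The ingredients have precedents. The descent estimate is the convex case of \cite[Theorem 4.1]{tp}, computed directly in the ADMM variables, and the summation arguments are those of \cite{polyak,ab,bst}. Our contributions are the counterexamples, the shorter derivation and the characterization of the linearly convergent runs.

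\section{Multiview Information Bottleneck}

\subsection{Consensus Form}

Given views $X^{(1)},\dots,X^{(V)}$ of a target $Y$, the consensus step of \cite{hee} minimizes
\[
\sum_{i=1}^V\gamma_iI(Z;X^{(i)})-I(Z;Y)=\sum_{i=1}^VF_i(p_i)+G(q)
\]
subject to $A_ip_i=q$ for all $i\in[V]$. Here $\gamma_i>0$, the vectors $p_i$ and $q$ list the probabilities $p(z|x^{(i)})$ and $p(z|y)$, and
\begin{gather*}
A_i=I\otimes P_{x^{(i)}|y}^T,\qquad F_i=-\gamma_iH(Z|X^{(i)}),\\
G=\Bigl(\sum_i\gamma_i-1\Bigr)H(Z)+H(Z|Y).
\end{gather*}
The complement and incremental steps are treated in \cite{hee} as instances with $V=1$, so we discuss only this form.

Let $\mu_i$ be the smallest eigenvalue of $A_iA_i^T$. In \cite{hee}, $q$ also contains the marginal $p(z)$. The corresponding rows of $A_i$ are combinations of the others, which makes $\mu_i=0$ and the threshold \eqref{eq:old} below infinite. We therefore compute $p(z)$ from $p(z|y)$. Our MvIB counterexample works with either convention.

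Stack the views by writing $p=(p_i)$, $\nu=(\nu_i)$, $F(p)=\sum_iF_i(p_i)$, $A=\operatorname{diag}(A_i)$ and $Bq=(q,\dots,q)$. The augmented Lagrangian is
\[
\Lc(p,\nu,q)=F(p)+G(q)+\langle\nu,Ap-Bq\rangle+\frac c2\|Ap-Bq\|^2,
\]
and the algorithm is
\begin{subequations}\label{eq:alg}
\begin{align}
p^{k+1}&\in\arg\min_{p\in\prod_i\Omega_i}\Lc(p,\nu^k,q^k),\\
\nu^{k+1}&=\nu^k+c(Ap^{k+1}-Bq^k),\label{eq:dual}\\
q^{k+1}&\in\arg\min_{q\in\Omega_q}\Lc(p^{k+1},\nu^{k+1},q).
\end{align}
\end{subequations}
For MvIB, $\Omega_i$ and $\Omega_q$ are products of probability simplices. As in \cite{hee}, all entries are kept at least $\varepsilon>0$, so that the entropies are smooth. We write
\begin{align*}
w^k&=(p^k,\nu^k,q^k), & \Lc^k&=\Lc(w^k),\\
\hat w^k&=(Ap^k,\nu^k,q^k), & r^k&=Ap^k-Bq^k.
\end{align*}

\subsection{The Claimed Rate}

Theorem 1 of \cite{hee} concerns general functions. Each $F_i$ is $L_i$-smooth and $M_i$-Lipschitz, $G$ is $\sigma_G$-weakly convex, and
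\begin{equation}\label{eq:old}
c>\max_{i\in[V]}\{M_i\|A_i\|L_i/\mu_i,\ \sigma_G/V\}.
\end{equation}
Its appendix also assumes that $F_i$ is convex, that $G$ is smooth, that a stationary point exists, and that the updates satisfy their first-order conditions with equality. The conclusion is that $\{w^k\}$ is bounded, and converges linearly to a stationary point $w^*$ in a region of the form
\begin{equation}\label{eq:region}
\|w-w^*\|<\epsilon,\qquad \Lc(w^*)<\Lc(w)<\Lc(w^*)+\delta.
\end{equation}
The restatement in that appendix specifies a $Q$-linear rate.

\section{Main Results}

Our theorems also concern general $F_i$, $G$ and $A_i$, under the standing hypotheses of \cite{hee} collected in Assumption \ref{as}. Call the problem \emph{regular} if $\nabla^2F_i+A_i^TA_i\succ0$ on $\Omega_i$ for every $i$. This asks for curvature only along the kernel of $A_i$. MvIB is always regular and analytic (Appendix \ref{app:conv}).

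\begin{theorem}\label{thm:main}
Let each $F_i$ be convex and $L_i$-smooth, let $G$ be $\sigma_G$-weakly convex, and let $\{w^k\}$ be a run of \eqref{eq:alg}, all as in Assumption \ref{as}. Then $\{w^k\}$ is bounded. If
\begin{equation}\label{eq:new}
c>\max_{i\in[V]}\{L_i/\mu_i,\ \sigma_G/V\},
\end{equation}
then the following also hold.
\begin{enumerate}
\item[(i)] The sequence $\{\Lc^k\}_{k\ge1}$ is non-increasing with a finite limit $\Lc^*$, and every cluster point of $\{w^k\}$ is stationary.
\item[(ii)] The sequence $\{\hat w^k\}$ converges $R$-linearly if, for some constant $C$ and all large $k$,
\begin{equation}\label{eq:PL}
\Lc^k-\Lc^*\le C\|r^k\|^2.
\end{equation}
\item[(iii)] If the problem is analytic, then $\{\hat w^k\}$ has finite length and converges, whether or not \eqref{eq:PL} holds.
\end{enumerate}
For a regular problem, (ii) and (iii) hold for $\{w^k\}$ itself.
\end{theorem}

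\begin{IEEEproof}[Proof sketch]
The full proof is in Appendices \ref{app:lemma} and \ref{app:main}. The residual splits as $r^k=a+b$, where $a=A(p^k-p^{k+1})$ is the primal step and $b=(\nu^{k+1}-\nu^k)/c$ is the dual step. Since $F$ is smooth and convex, $\langle a,b\rangle\ge0$ and $b$ is shorter than $a$ by a fixed factor. Expanding $\Lc$ shows that it falls by at least $\frac c2(\|a\|^2-\|b\|^2)$. Thus each iteration gains a multiple of $\|r^k\|^2$ and moves by at most a multiple of $\|r^k\|$. Under \eqref{eq:PL}, it gains a fixed fraction of the remaining gap.
\end{IEEEproof}

Along a run, $\|r^k\|$ is comparable to $\|\nabla\Lc(w^k)\|$. So \eqref{eq:PL} is the {\L}ojasiewicz inequality with exponent $1/2$, which \cite[Lemma 4]{hee} claims to be automatic. The last step of that proof bounds $\|\nabla\Lc(w^{k+1})\|$ below by some $\eta>0$. These gradients tend to zero, so no single $\eta$ serves all $k$. Section \ref{sec:ex} shows that the lemma itself is false. Our next result shows that no weaker hypothesis can replace \eqref{eq:PL}, and it recovers the $Q$-linear form of the conclusion.

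\begin{theorem}\label{thm:sharp}
For a regular problem satisfying Assumption \ref{as} and \eqref{eq:new}, the following properties of a run are equivalent:
\begin{enumerate}
\item[(a)] \eqref{eq:PL} holds for some $C$ and all large $k$;
\item[(b)] $\{w^k\}$ converges $R$-linearly;
\item[(c)] $\{w^k\}$ converges $Q$-linearly.
\end{enumerate}
All three hold if $\nabla^2\Lc$ is nonsingular at some cluster point.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:sharp}.
\end{IEEEproof}

For convex ADMM, the necessity of a Polyak--{\L}ojasiewicz inequality was shown earlier in \cite{zak}.

We add two remarks on the other changes to the statement. First, the proof in \cite{hee} uses $M_i$ only through
\[
\|p_i^{k+1}-p_i^k\|\le M_i\|A_i(p_i^{k+1}-p_i^k)\|.
\]
This does not follow from the Lipschitz continuity of $F_i$. If it is taken as the definition of $M_i$, then $M_i\|A_i\|\ge1$ as soon as $p_i^k$ moves. With that reading, \eqref{eq:new} admits every penalty that \eqref{eq:old} admits. With the printed reading, \eqref{eq:old} allows cycles (Proposition \ref{prop:cycle}).

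Second, some condition is needed to pass from $\hat w^k$ to $w^k$. If $F_i=0$ and $A_i$ has a kernel, then \eqref{eq:alg} leaves the kernel component of $p_i^k$ free to oscillate.

\section{Counterexamples}\label{sec:ex}

For general functions, the failure of the rate is visible in one dimension. Take $V=1$, $A=1$, $F=0$, $G(q)=q^4/4$, $\nu^0=0$ and a small $q^0>0$. Then \eqref{eq:alg} reduces to $q^{k+1}+(q^{k+1})^3/c=q^k$, so $q^k\to0$ and $q^{k+1}/q^k\to1$.

The same happens for the MvIB objective. Let $Y$ be uniform on $\{\pm1\}$, let $Z$ be binary, and fix $V\ge1$, $0<\rho<1$ and $0<\varepsilon<1/2$. For every view, take
\begin{equation}\label{eq:bsc}
P(X^{(i)}|Y)=\frac12\begin{bmatrix}1+\rho&1-\rho\\1-\rho&1+\rho\end{bmatrix},\qquad\gamma_i=\frac{\rho^2}{V}.
\end{equation}
Here $A_i$ is invertible with $\mu_i=\rho^2$. On $\Omega_i$, the function $F_i$ is smooth, Lipschitz and strongly convex. On $\Omega_q$, the function $G$ is smooth and weakly convex. Let $w^*$ consist of uniform conditional distributions and zero multipliers.

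\begin{proposition}\label{prop:bsc}
For \eqref{eq:bsc}, the point $w^*$ is stationary and gives a global minimum of the consensus problem. For every $c>\sigma_G/V$, there are runs satisfying Assumption \ref{as} that start arbitrarily near $w^*$ and obey
\[
\|w^k-w^*\|\sim C_1k^{-1/2},\qquad \Lc^k-\Lc(w^*)\sim C_2k^{-2}
\]
with $C_1,C_2>0$.
\end{proposition}
\begin{IEEEproof}
See Appendix \ref{app:bsc}.
\end{IEEEproof}

These runs eventually stay in every region \eqref{eq:region}, yet they converge neither $Q$-linearly nor $R$-linearly. Hence \cite[Theorem 1]{hee} is false, and raising the penalty does not repair it. For a concrete instance, take the second view of the first experiment in \cite{hee} on its own. It has $\rho=0.7$, so the proposition applies at $\gamma=0.49$.

The threshold needs a separate correction.

\begin{proposition}\label{prop:cycle}
Assumption \ref{as} and \eqref{eq:old} do not imply convergence, even if $V=1$, $A=1$ and $F+G$ is strongly convex.
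\end{proposition}
\begin{IEEEproof}
Let both sets be the binary simplex, identified isometrically with $[-2^{-1/2},2^{-1/2}]$. Take $F(p)=0.06p^2$, $G(q)=-0.01q^2$ and $c=0.03$. With $L_1=M_1=0.12$ and $\sigma_G=0.02$, condition \eqref{eq:old} holds. For $0<h\le0.05$, put
\[
(p^k,\nu^k,q^k)=(-1)^kh\,(1,\,-0.12,\,-9).
\]
Then $F'(p^k)=-\nu^k$, and
\begin{gather*}
G'(q^k)=0.18p^k=\nu^k+c(p^k-q^k),\\
\nu^{k+1}-\nu^k=0.24p^k=c(p^{k+1}-q^k).
\end{gather*}
Both subproblems are strongly convex, so these equations show that this cycle is a run of \eqref{eq:alg}.
\end{IEEEproof}

\section{Conclusion}

The linear rate claimed in \cite{hee} fails at the critical trade-off of a binary symmetric channel. Boundedness survives, and one residual estimate leads to convergence for MvIB and to a linear rate under \eqref{eq:PL}. That condition is also necessary. Like the analysis in \cite{hee}, ours requires full row rank and first-order conditions that hold with equality. Rank-deficient views and active probability constraints are not covered.

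\appendices

\section{Convergence Analysis}\label{app:conv}

\subsection{Preliminaries}

The variables lie in Euclidean spaces, and $\Omega_i,\Omega_q$ are compact convex sets. A point is \emph{stationary} if $\nabla\Lc$ vanishes there. As in \cite{hee}, our definitions include $\mathcal C^2$ regularity.

\begin{definition}
A $\mathcal C^2$ function $f:\mathbb R^n\to\mathbb R$ is \emph{$L$-smooth}, with $L>0$, if $\nabla f$ is $L$-Lipschitz. The function $G$ is \emph{$\sigma_G$-weakly convex} if it is $\mathcal C^2$ near $\Omega_q$ and $\nabla^2G\succeq-\sigma_GI$ on $\Omega_q$. The problem is \emph{analytic} if $F_i$ and $G$ agree on $\Omega_i$ and $\Omega_q$, together with their gradients, with functions that are real analytic near these sets.
\end{definition}

\begin{definition}
A sequence converges \emph{$R$-linearly} to $w^*$ if $\|w^k-w^*\|=O(Q^k)$ for some $Q\in(0,1)$. It converges \emph{$Q$-linearly} if $\|w^{k+1}-w^*\|\le Q\|w^k-w^*\|$ for some $Q\in(0,1)$ and all large $k$.
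\end{definition}

For MvIB, derivatives are taken along the simplices. We put the origin at the uniform distributions and regard each variable as a vector parallel to its product of simplices. The map $A_i$ remains linear because it preserves uniformity. The normal component of $\nu_i$ has no effect on the primal updates and is dropped.

We discard symbols of probability zero. Then $\nabla^2F_i$ is the restriction of $\gamma_i\operatorname{diag}(p(x)/p(z|x))\succ0$, so MvIB is regular. It is analytic because $t\log t$ is analytic for $t>0$. Continuing $t\log t$ below $\varepsilon$ by its second-order Taylor polynomial makes $F_i$ convex and $(\gamma_i/\varepsilon)$-smooth on the whole space, without changing it on $\Omega_i$.

We use two classical facts. First, if $f$ is convex and $L$-smooth, then for all $x,y$ \cite[Theorem 2.1.5]{nesterov},
\begin{equation}\label{eq:nest}
f(x)-f(y)-\langle\nabla f(y),x-y\rangle\ge\frac{\|\nabla f(x)-\nabla f(y)\|^2}{2L}.
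\end{equation}
Second, if $f$ is real analytic near $x^*$, then there are $\theta\in(0,1)$ and $C>0$ such that, for all $x$ near $x^*$ \cite{loj},
\begin{equation}\label{eq:loj}
|f(x)-f(x^*)|^\theta\le C\|\nabla f(x)\|.
\end{equation}
The second fact is needed only for Theorem \ref{thm:main}(iii).

\subsection{Convergence and Rate Analysis}

In view of \eqref{eq:dual}, the first-order conditions of the two minimizations in \eqref{eq:alg} are, for $k\ge1$,
\begin{equation}\label{eq:min}
\nabla F(p^k)=-A^T\nu^k,\qquad\nabla G(q^k)=B^T(\nu^k+cr^k).
\end{equation}
They hold whenever the iterates are interior, and they are assumed throughout \cite[Appendix A]{hee}. They give
\begin{equation}\label{eq:grad}
\nabla\Lc(w^k)=(cA^Tr^k,\ r^k,\ 0).
\end{equation}
With $s^k=Ap^k-\nu^k/c$, they can also be written as
\begin{subequations}\label{eq:s}
\begin{align}
\nabla F(p^k)+cA^TAp^k&=cA^Ts^k,\label{eq:sp}\\
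\nabla G(q^k)+cVq^k&=cB^T(2Ap^k-s^k).\label{eq:sq}
\end{align}
\end{subequations}

\begin{assumption}\label{as}
Each $F_i$ is convex and $L_i$-smooth, each $\mu_i$ is positive, and $G$ is $\sigma_G$-weakly convex. The sequence $\{w^k\}$ is generated by \eqref{eq:alg} with $c>0$ and satisfies \eqref{eq:min}.
\end{assumption}

\begin{lemma}\label{lem}
Under Assumption \ref{as} and \eqref{eq:new}, there are $\alpha,\beta>0$ such that, for all $k\ge1$,
\begin{align}
\Lc^k-\Lc^{k+1}&\ge\alpha\|r^k\|^2,\label{eq:dec}\\
\|\hat w^{k+1}-\hat w^k\|&\le\beta\|r^k\|.\label{eq:step}
\end{align}
For a regular problem, \eqref{eq:step} also holds with $w$ in place of $\hat w$.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:lemma}.
\end{IEEEproof}

\section{Proof of Lemma \ref{lem}}\label{app:lemma}

Put $\ell=\max_iL_i/\mu_i<c$, and let
\[
a=A(p^k-p^{k+1}),\qquad b=Ap^{k+1}-Bq^k.
\]
Then $r^k=a+b$ and $\nu^{k+1}-\nu^k=cb$. Apply \eqref{eq:nest} to each $F_i$ at $p_i^k$ and $p_i^{k+1}$, in both orders. By \eqref{eq:min} and $\|A_i^Ty\|^2\ge\mu_i\|y\|^2$, summing over $i$ gives
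\begin{align*}
D:=F(p^k)-F(p^{k+1})+\langle\nu^{k+1},a\rangle&\ge\frac{c^2}{2\ell}\|b\|^2,\\
F(p^{k+1})-F(p^k)-\langle\nu^k,a\rangle&\ge\frac{c^2}{2\ell}\|b\|^2.
\end{align*}
Adding these yields $\langle a,b\rangle\ge(c/\ell)\|b\|^2$. Hence $\langle a,b\rangle\ge0$ and $\|b\|\le(\ell/c)\|a\|$.

The $q$-update does not increase $\Lc$, and $D\ge\frac c2\|b\|^2$. Therefore
\begin{align*}
\Lc^k-\Lc^{k+1}&\ge\Lc^k-\Lc(p^{k+1},\nu^{k+1},q^k)\\
&=D+\frac c2\|a\|^2-c\|b\|^2\\
&\ge\frac c2\bigl(\|a\|^2-\|b\|^2\bigr)\ge\frac{c^2-\ell^2}{2c}\|a\|^2.
\end{align*}
Since $\|r^k\|\le2\|a\|$, this proves \eqref{eq:dec}.

Because $\langle a,b\rangle\ge0$, each of $\|a\|$, $\|b\|$ and $\|b-a\|$ is at most $\|r^k\|$. This bounds the steps of $Ap^k$ and $\nu^k$. From $k$ to $k+1$, the right side of \eqref{eq:sq} changes by $cB^T(b-a)$. The left side is strongly monotone in $q$ with modulus $cV-\sigma_G$, so
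\[
\|q^{k+1}-q^k\|\le\frac{c\sqrt V}{cV-\sigma_G}\|r^k\|.
\]
This proves \eqref{eq:step}. Similarly, the right side of \eqref{eq:sp} changes by $-cA^Tr^k$. For a regular problem, the left side is strongly monotone on the compact convex set $\prod_i\Omega_i$, so $\|p^{k+1}-p^k\|=O(\|r^k\|)$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

The points $p^k$ and $q^k$ lie in compact sets, and \eqref{eq:min} gives $\sqrt{\mu_i}\|\nu_i^k\|\le\max_{\Omega_i}\|\nabla F_i\|$ for $k\ge1$. So $\{w^k\}$ is bounded for every $c>0$. Now assume \eqref{eq:new}.

(i) The values $\Lc^k$ are bounded. By \eqref{eq:dec}, they decrease to a limit $\Lc^*$ and $r^k\to0$. By \eqref{eq:grad} and continuity, every cluster point is stationary and has value $\Lc^*$. Write $e_k=\Lc^k-\Lc^*\ge0$.

(ii) We may take $C>\alpha$. By \eqref{eq:dec} and \eqref{eq:PL}, for large $k$,
\[
e_{k+1}\le(1-\alpha/C)e_k,\qquad\alpha\|r^k\|^2\le e_k.
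\]
Thus $\|r^k\|$ decays geometrically, and summing \eqref{eq:step} gives $R$-linear convergence.

(iii) Cover the compact set of cluster points by finitely many open neighborhoods of cluster points on which \eqref{eq:loj} holds, and let $\theta$ be the largest of their exponents. For large $k$, the point $w^k$ lies in their union and $e_k\le1$. By \eqref{eq:grad}, $e_k^\theta\le C'\|r^k\|$ for a constant $C'$. If some $e_k$ is zero, then all later residuals vanish by \eqref{eq:dec}. Otherwise, concavity of $t^{1-\theta}$ and \eqref{eq:dec} give
\[
e_k^{1-\theta}-e_{k+1}^{1-\theta}\ge(1-\theta)\frac{\alpha\|r^k\|^2}{e_k^\theta}\ge\frac{(1-\theta)\alpha}{C'}\|r^k\|.
\]
In both cases $\sum_k\|r^k\|<\infty$, and \eqref{eq:step} gives finite length.

For a regular problem, use \eqref{eq:step} with $w$ in (ii) and (iii). \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

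Theorem \ref{thm:main} shows that (a) implies (b). If $w^k\to w^*$, then $w^*$ is stationary, and Taylor's theorem gives $e_k=O(\|w^k-w^*\|^2)$. So (a) holds whenever
\begin{equation}\label{eq:eb}
\|w^k-w^*\|=O(\|r^k\|).
\end{equation}
Under (c), for large $k$ we have
\[
(1-Q)\|w^k-w^*\|\le\|w^{k+1}-w^k\|\le\beta\|r^k\|.
\]
Hence (c) implies (a).

If $\nabla^2\Lc$ is nonsingular at a cluster point $w^*$, then $\|w-w^*\|\le C'\|\nabla\Lc(w)\|$ on a ball about $w^*$. The gradients and the steps tend to zero, so an iterate that enters this ball at a large index never leaves it. Then \eqref{eq:grad} gives \eqref{eq:eb}.

It remains to show that (b) implies (c). We prove that the ratio of successive errors has a limit. The real spectrum used below was observed for convex ADMM in \cite[Proposition 2.4]{pl}. The ratio argument is a self-adjoint case of the Poincar\'e--Perron theory (see \cite{pituk}), which we prove directly.

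\emph{Linearization.} Let $w^k\to w^*$, $s^k\to s^*$ and $x_k=s^k-s^*$. Apply the inverse function theorem to \eqref{eq:s}, and recall that $\nu^k=c(Ap^k-s^k)$. For large $k$, this makes $w^k$ a fixed $\mathcal C^1$ function of $s^k$, so
\begin{equation}\label{eq:W}
w^k-w^*=Wx_k+o(\|x_k\|).
\end{equation}
The matrix $W$ is injective, since $w\mapsto Ap-\nu/c$ is a left inverse. We also have $s^{k+1}=s^k-Ap^k+Bq^k$. Differentiating \eqref{eq:s} therefore gives
\[
x_{k+1}=Tx_k+o(\|x_k\|),\qquad T=I-K+JR,
\]
where $R=2K-I$ and
\begin{align*}
K&=cA\bigl(\nabla^2F(p^*)+cA^TA\bigr)^{-1}A^T,\\
J&=cB\bigl(\nabla^2G(q^*)+cVI\bigr)^{-1}B^T\succeq0.
\end{align*}
Convexity of $F$ gives $K^2\preceq K$, so $K\preceq I$. The $i$th diagonal block of $K$ is at least
\[
cA_i(L_iI+cA_i^TA_i)^{-1}A_i^T\succeq\frac{c\mu_i}{L_i+c\mu_i}I\succ\frac12I.
\]
Thus $R\succ0$, and $RT=R(I-K)+RJR$ is symmetric and positive semidefinite. Equivalently, $T$ is self-adjoint and positive semidefinite for the inner product $\langle x,Ry\rangle$. Let $|\cdot|$ be the associated norm. For $|x|=1$, the Cauchy--Schwarz inequality gives
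\begin{equation}\label{eq:cs}
|Tx|^2\le|T^2x|,
\end{equation}
with equality only if $Tx=|Tx|\,x$.

\emph{The ratio converges.} If $x_k=0$ at a large index, the run is constant from then on and (c) holds. Otherwise put $\bar x_k=x_k/|x_k|$ and $\omega_k=|x_{k+1}|/|x_k|$, so that
\[
\omega_k=|T\bar x_k|+o(1),\qquad\omega_k\omega_{k+1}=|T^2\bar x_k|+o(1).
\]
Suppose the bounded sequence $\omega_k$ does not converge. Choose $t$ strictly between its lower and upper limits that is not an eigenvalue of $T$. Then $\omega_k\ge t>\omega_{k+1}$ infinitely often. A cluster point $x$ of $\bar x_k$ along these indices satisfies $|Tx|\ge t$ and $|T^2x|\le t|Tx|$. By \eqref{eq:cs}, this forces $Tx=tx$, a contradiction.

Hence $\omega_k\to\omega$ for some $\omega\ge0$. Every cluster point $x$ of $\bar x_k$ has $|Tx|=\omega$ and $|T^2x|=\omega^2$, so $Tx=\omega x$. It follows that $x_{k+1}=\omega x_k+o(\|x_k\|)$. By \eqref{eq:W},
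\[
\|w^{k+1}-w^*\|/\|w^k-w^*\|\to\omega.
\]
Then also $\|w^k-w^*\|^{1/k}\to\omega$. So (b) forces $\omega<1$, which gives (c). \hfill$\blacksquare$

\section{Proof of Proposition \ref{prop:bsc}}\label{app:bsc}

We use natural logarithms. A $\{\pm1\}$-valued variable with mean $t$ has entropy $\log2-\psi(t)$, where
\[
\psi(t)=\sum_{n\ge1}\frac{t^{2n}}{2n(2n-1)}=\frac{t^2}2+\frac{t^4}{12}+\cdots.
\]
At a feasible point, put $S=\mathbb E[X^{(i)}|Z]$. Then $\mathbb E[Y|Z]=\rho S$, which gives the familiar strong data processing inequality
\[
I(Z;Y)=\mathbb E\psi(\rho S)\le\rho^2\,\mathbb E\psi(S)=\rho^2I(Z;X^{(i)}).
\]
Averaging over $i$ shows that the objective is non-negative. It vanishes at the uniform distributions, which are therefore a global minimizer.

\emph{An invariant line.} In the coordinates of Appendix \ref{app:conv}, $w^*=0$, and each $p_i$ and $q$ ranges over part of a plane. The unit vector $E=\frac12(1,-1,-1,1)$ satisfies $A_iE=\rho E$, and
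\[
F_i(uE)=\frac{\rho^2}V(\psi(u)-\log2),\quad G(vE)=\rho^2\log2-\psi(v).
\]
Flipping both binary labels preserves $F_i$ and $G$, and acts on the plane as the reflection fixing $E$. So on the line $\mathbb RE$ their gradients are multiples of $E$. In particular they vanish at the origin, and $w^*$ is stationary.

Put $\tau=cV$. Then $\tau>\sigma_G\ge\psi''(0)=1$. Consider
\[
p_i^k=u_kE,\qquad\nu_i^k=-\frac\rho V\psi'(u_k)E,\qquad q^k=v_kE.
\]
The first equation in \eqref{eq:min} holds identically. The second equation and \eqref{eq:dual} become
\begin{align*}
\tau v_k-\psi'(v_k)&=\rho\bigl(\tau u_k-\psi'(u_k)\bigr),\\
\tau u_{k+1}+\psi'(u_{k+1})&=\tau v_k/\rho+\psi'(u_k).
\end{align*}
Since $\tau>1$, these equations define $v_k$ and $u_{k+1}$ as odd analytic functions of $u_k$ near zero. Substituting $\psi'(t)=t+t^3/3+O(t^5)$ gives
\begin{align*}
v_k&=\rho u_k-\frac{\rho(1-\rho^2)}{3(\tau-1)}u_k^3+O(u_k^5),\\
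u_{k+1}&=u_k-\kappa u_k^3+O(u_k^5),\qquad\kappa=\frac{\tau(1-\rho^2)}{3(\tau^2-1)}>0.
\end{align*}
For every sufficiently small $u_0>0$, the sequence $u_k$ stays positive and decreases to zero, and all iterates are interior. Both subproblems in \eqref{eq:alg} are strongly convex. Their first-order conditions thus identify this sequence as the unique run from $w^0$.

\emph{The rate.} The recursion gives $u_{k+1}^{-2}-u_k^{-2}\to2\kappa$, so $u_k\sim(2\kappa k)^{-1/2}$. The ratio $\|w^k\|/u_k$ has a positive limit, which proves the first estimate. Finally, with $d_k=v_k-\rho u_k=O(u_k^3)$,
\begin{align*}
\Lc^k&=\rho^2\psi(u_k)-\psi(v_k)+\rho\psi'(u_k)d_k+\frac\tau2d_k^2\\
&=\rho^2\psi(u_k)-\psi(\rho u_k)+O(u_k^6)\\
&=\frac{\rho^2(1-\rho^2)}{12}u_k^4+O(u_k^6).
\end{align*}
Since $\Lc(w^*)=0$, this proves the second estimate. \hfill$\blacksquare$

The example does not depend on our conventions. If $p(z)$ is kept as a separate part of $q$, it stays uniform with zero multiplier, and the equations above are unchanged. If the bound $\varepsilon$ is removed, the same sequence is a run for large $c$ and small $u_0$. Indeed, the $p$-subproblem remains convex. The $q$-subproblem minimizes the bounded function $G$ plus $\tau/2$ times the squared distance to a point near the origin, so its minimizers lie in the truncated simplex.

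\end{document}
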